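# THE SETS OF MATRICES FOR WHICH TWO GRAPHS CAN BE SIMULTANEOUSLY COSPECTRAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a pair of graphs we attach the set of all $(t,y)\in\mathbb C^2$ for which they are cospectral with respect to $tD-A+yJ$. We determine exactly which sets occur. Each of them is realized by connected graphs that have only two distinct degrees and are also cospectral for the normalized Laplacian. Moreover, for every finite set $T$ of algebraic numbers closed under conjugation, we construct two graphs of diameter two with different degree sequences that are cospectral for the normalized Laplacian, and cospectral for $tD-A+yJ$ precisely when $t\in T$.

*Key words and phrases.* Cospectral graphs, universal adjacency matrix, normalized Laplacian matrix, degree sequence.

2020 *Mathematics Subject Classification.* Primary: 05C50.

## 1. Introduction

Two graphs may share the spectrum of one matrix and not that of another. Butler [3] asked for non-regular graphs that are cospectral for the adjacency, Laplacian and normalized Laplacian matrices at once. Das and Panigrahi [6] obtained such graphs as partial joins of subdivision graphs and $R$-graphs. Their method gives more than was requested, since it applies equally to every matrix $tD-A+yJ$. This raises the question studied here: *for which of these matrices can two graphs be cospectral without being cospectral for the others?*

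All graphs are finite and simple. We write $A$ and $D$ for the adjacency and degree matrices, $J$ for the all-ones matrix, and $\mathcal L=I-D^{-1/2}AD^{-1/2}$. Up to scaling and adding multiples of $I$, the matrices $tD-A+yJ$ are the universal adjacency matrices of Haemers and Omidi [9].

**Definition 1.1.** Put $\Phi_G(x,t,y)=\det(xI+tD-A+yJ)$. The *cospectrality set* $Z(G,H)$ consists of all $(t,y)\in\mathbb C^2$ for which $\Phi_G$ and $\Phi_H$ agree as polynomials in $x$.

The closest earlier results concern the line $t=0$. Johnson and Newman [11] proved that cospectrality for two values of $y$ implies it for all $y$. Van Dam, Haemers and Koolen [5] proved that a single value must be rational and that every rational value occurs. Pairs that are cospectral for all $t$ at $y=0$ are studied in [7, 8, 12], and they necessarily have the same degree sequence. Durfee and Martin [7] compared several combinations of spectra by computer enumeration. For the three usual distance matrices taken one at a time, cospectral pairs with different degree sequences are surveyed in [10].

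In Theorem 3.1 we classify the cospectrality sets in the whole plane. In Theorem 4.1 we show that no finite set of values of $t$, even together with all values of $y$ and with $\mathcal L$, determines the degree sequence of every connected graph.

**Notation.** We put $\ell_a=x+at$. The *leading form* of a polynomial in $x,t$ is its homogeneous part of highest degree. A finite subset of $\mathbb C$ or $\mathbb C^2$ is *stable* if every field automorphism of $\mathbb C$ preserves it. For stable $T\subset\mathbb C$, the polynomial $g_T=\prod_{\theta\in T}(t-\theta)$ has rational coefficients.

For a graph without isolated vertices, $\Phi_G(0,t,0)=\det D\cdot\det((t-1)I+\mathcal L)$. Hence two such graphs are $\mathcal L$-cospectral whenever $x$ divides $\Phi_G-\Phi_H$.

We need the following facts.

**Lemma 1.1** (Schur complement [4])**.** *If $M$ is invertible, then*
$$\det\begin{pmatrix}M&N\\P&Q\end{pmatrix}=\det M\,\det(Q-PM^{-1}N).$$

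**Lemma 1.2** ([2])**.** *Let $\sigma$ be a signing of the edges of $X$. The double cover $X^\sigma$ has vertex set $V(X)\times\{\pm1\}$, with $(u,\varepsilon)$ adjacent to $(v,\sigma(uv)\varepsilon)$ for each edge $uv$. Its adjacency matrix acts as $A(X)$ on functions even in $\varepsilon$, and as the signed adjacency matrix $A_\sigma$ on odd ones.*

**Lemma 1.3** (Prouhet, see [13])**.** *The set $\{1,\dots,2^{k+2}\}$ splits into two classes with equal sums of $j$-th powers for $0\le j\le k+1$.*

The next lemma is an elementary version of a classical property of the minors of a determinantal representation of a plane curve, cf. [1].

**Lemma 1.4.** *Let $a_1,\dots,a_m$ and $\beta\ne0$ be rational. Let $P=P(a_1,\dots,a_m;\beta)$ be the tridiagonal matrix with diagonal $\ell_{a_1},\dots,\ell_{a_m}$ and entries $-\beta$ next to the diagonal.*

*(i) Suppose the $a_i$ are distinct. Then $V\mapsto\operatorname{tr}(V\operatorname{adj}P)$ is a bijection from the rational symmetric matrices onto the polynomials in $\mathbb Q[x,t]$ of degree less than $m$. The part of degree $m-1$ of this trace is $\sum_jV_{jj}\prod_{i\ne j}\ell_{a_i}$, and it vanishes only if $V$ has zero diagonal.*

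*(ii) Suppose $m=2M$, the first $M$ of the $a_i$ equal $a$, and the others equal $b\neq a$. Then every polynomial of degree less than $M$ is a rational combination of the entries $(\operatorname{adj}P)_{ij}$ with $i\le M<j$.*

*Proof.* For $i\le j$, the entry $(\operatorname{adj}P)_{ij}$ is $\beta^{j-i}$ times the product of the principal minors on $\{1,\dots,i-1\}$ and $\{j+1,\dots,m\}$.

(i) For fixed $r=j-i$, the leading forms are nonzero multiples of
$$F_i=\ell_{a_1}\cdots\ell_{a_{i-1}}\,\ell_{a_{i+r+1}}\cdots\ell_{a_m},\qquad 1\le i\le m-r.$$
The form $\ell_{a_i}$ divides $F_{i'}$ for $i'>i$ but does not divide $F_i$. So these $m-r$ forms are independent, and hence a basis of the forms of degree $m-r-1$. All the assertions follow.

(ii) The two minors are monic polynomials in $\ell_a$ and in $\ell_b$, whose degrees run independently through $0,\dots,M-1$. □

## 2. Characteristic Polynomials of a Family of Graphs with Two Degrees

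Fix $M\geq1$ and put $n=8M^3+4$, $a=(n-1)/2$ and $b=n/2$. Let $U$ consist of four elements $o,o',u_a,u_b$ and the vertices of $4M^2$ disjoint paths, each with vertices numbered $1,\dots,2M$. Put $d_u=b$ for $u_b$ and for the last $M$ vertices of each path, and $d_u=a$ otherwise. Let $n_a$ and $n_b$ count the elements of the two types.

Assign four paths to each pair $(i,j)$ with $i\le M<j$, and choose rationals $p_{ij},c_{ij}\in[-\frac12,\frac12]$. We define symmetric matrices $B^+$ and $B^-$ indexed by $U$. The entries at $oo'$ and at the edges of the paths are $\frac12$. The four paths of $(i,j)$ are attached as follows, and all other entries are zero.

| Path | Vertex $i$ is attached to | Vertex $j$ is attached to |
|---|---|---|
| 1 | $o$, with entry $\frac12$ | $o$, with entry $\pm p_{ij}$ |
| 2 | $o'$, with entry $\frac12$ | $o'$, with entry $\mp p_{ij}$ |
| 3 | $o$, with entry $\frac12$ | $o'$, with entry $\pm c_{ij}$ |
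| 4 | $o'$, with entry $\frac12$ | $o$, with entry $\pm c_{ij}$ |

**Definition 2.1.** Let $h$ be a multiple of $4$ such that $hB^\pm$ are integral. For $u\in U$, let $V_u$ be a copy of the set of all tuples $(\varepsilon,\iota,(\omega_e)_e)$. Here $\varepsilon,\iota\in\{\pm1\}$, and there is one coordinate $\omega_e\in\mathbb Z_h$ for each two-element subset $e$ of $U$. Put $N=|V_u|$. The graph $G^\pm$ has vertex set $\bigcup_u V_u$ and the following edges.

(i) Let $e=\{u,v\}$, $p\in V_u$ and $p'\in V_v$. Then $p$ is adjacent to $p'$ if the least nonnegative residue of $\omega_e(p)+\omega_e(p')$ is less than $hw$, where
$$w=\tfrac12+B^\pm_{uv}\,\varepsilon(p)\varepsilon(p').$$
There are two exceptions: $w=\frac12(1+\varepsilon(p))$ for $(u,v)=(o,u_a)$, and $w=\frac12(1-\varepsilon(p))$ for $(u,v)=(o,u_b)$.

(ii) If $d_u=b$, two vertices of $V_u$ are adjacent when their labels $\iota$ differ.

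Averaging $w$ shows that each vertex of $V_u$ has degree $Nd_u$. For $v\neq o,u_a$, the bipartite graph between $V_{u_a}$ and $V_v$ is connected, because the residues $0$ and $1$ both give edges. Every vertex of $V_o$ has a neighbour in $V_{u_a}\cup V_{u_b}$. Thus $G^+$ and $G^-$ are connected and have the same degree sequence, with two distinct degrees.

Put
$$\eta=y-\tfrac12,\quad \lambda_a=\ell_a+\tfrac12,\quad \lambda_b=\ell_b,\quad \kappa=n_a\lambda_b+n_b\lambda_a,\quad \Theta=\lambda_a\lambda_b+\eta\kappa .$$
Note that $\lambda_b-\lambda_a=(t-1)/2$.

**Theorem 2.1.** *Let $f_1,f_2\in\mathbb Q[x,t]$ have degree less than $M-2$. The numbers $p_{ij},c_{ij}$ can be chosen so that*
$$\Phi_{G^+}(Nx,t,y)-\Phi_{G^-}(Nx,t,y)=W(x,t)\big[(t-1)^2\eta f_1+f_2\Theta\big],$$
*where the leading coefficient of the polynomial $W$ in $x$ is a nonzero constant.*

*Proof.* On $V_u$ consider the following mutually orthogonal spaces:

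- the space $F_u$ of functions of $\varepsilon$;
- the line spanned by $\iota$;
- for each $e\ni u$, the space $F_{u,e}$ of functions of $(\varepsilon,\omega_e)$ whose mean over $\omega_e$ is zero for both values of $\varepsilon$.

The block of $A$ belonging to $e=\{u,v\}$ maps $F_v$ to $F_u$, maps $F_{v,e}$ to $F_{u,e}$, and annihilates all functions on $V_v$ orthogonal to these two spaces. The edges in (ii) act as $N/2$ on the constants, as $-N/2$ on $\iota$, and as zero on the orthogonal complement of both.

Hence $\bigoplus_u F_u$ and each $F_{u,e}\oplus F_{v,e}$ are invariant under $A$, $D$ and $J$. On the orthogonal complement of all these spaces, the matrices do not depend on $B^\pm$. On $F_{u,e}\oplus F_{v,e}$, changing the sign of $B_{uv}$ amounts to replacing $\varepsilon$ by $-\varepsilon$ on $V_v$. So the orthogonal complement of $\bigoplus_u F_u$ contributes the same factor to both characteristic polynomials. This factor is monic in $x$ and free of $y$.

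On $\bigoplus_u F_u$ use the basis consisting of the constant functions and the functions $\varepsilon$. After replacing $x$ by $Nx$ and dividing by $N$, the matrix is
$$\begin{pmatrix}E&-\xi\,\mathbf e_o^T\\-\mathbf e_o\,\xi^T&\operatorname{diag}(\ell_{d_u})-B^\pm\end{pmatrix},\qquad E=\operatorname{diag}(\lambda_{d_u})+\eta J,\quad \xi=\tfrac12(\mathbf e_{u_a}-\mathbf e_{u_b}),$$
where the $\mathbf e_u$ are the unit vectors. The formulas for a rank-one update give
$$\det E=\lambda_a^{n_a-1}\lambda_b^{n_b-1}\Theta,\qquad \Sigma:=\xi^TE^{-1}\xi=\frac{\lambda_a+\lambda_b}{4\lambda_a\lambda_b}-\frac{(t-1)^2\eta}{16\lambda_a\lambda_b\Theta}.$$

Each path gives a block $P=P(a,\dots,a,b,\dots,b;\frac12)$. Put $q=\det P$ and
$$\Pi=\sum p_{ij}(P^{-1})_{ij},\qquad C=\sum c_{ij}(P^{-1})_{ij},$$
$$R=\sum\big(\tfrac12(P^{-1})_{ii}+(p_{ij}^2+c_{ij}^2)(P^{-1})_{jj}\big).$$
By Lemma 1.1, the determinant of the matrix above equals
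$$\det E\cdot q^{4M^2}\ell_a\ell_b\cdot\det\begin{pmatrix}\ell_a-R-\Sigma\mp\Pi&-(\frac12\pm C)\\-(\frac12\pm C)&\ell_a-R\pm\Pi\end{pmatrix}.$$
The two values of the last determinant differ by $-2(\Sigma\Pi+C)$.

By Lemma 1.4(ii) we can arrange that
$$q\Pi=-16\delta\lambda_a\lambda_bf_1,\qquad qC=\delta\big(4(\lambda_a+\lambda_b)f_1+f_2\big),$$
with a rational $\delta>0$ so small that $|p_{ij}|,|c_{ij}|\le\frac12$. Then
$$q\,\Theta\,(\Sigma\Pi+C)=\delta\big[(t-1)^2\eta f_1+f_2\Theta\big],$$
and the theorem follows. □

**Corollary 2.1.** *For any $r_0,r_1,r_2\in\mathbb Q[t]$ there are connected $\mathcal L$-cospectral graphs $G,H$ with the same degree sequence, having two distinct degrees, such that*
$$Z(G,H)=\{(t,y):r_0(t)=0\ \text{ and }\ (t-1)(r_2(t)y-r_1(t))=0\}.$$

*Proof.* Put $\tilde r=r_1-r_2/2$ and
$$f_1=x(r_2\lambda_a\lambda_b+\tilde r\kappa),\qquad f_2=x\big(xr_0-(t-1)^2\tilde r\big).$$
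Their degrees are bounded independently of $M$, so Theorem 2.1 applies for large $M$. The bracket in that theorem becomes
$$x\big[(t-1)^2\lambda_a\lambda_b(r_2y-r_1)+xr_0\Theta\big].$$
Both $\lambda_a\lambda_b$ and $\Theta$ are monic quadratics in $x$, which gives the stated set. The factor $x$ gives $\mathcal L$-cospectrality. □

## 3. Simultaneous Cospectral Graphs

We can now answer the question of the introduction.

**Theorem 3.1.** *A set $Z\subseteq\mathbb C^2$ is the cospectrality set of a pair of graphs if and only if it has one of the following forms, where $T\subset\mathbb C$ is finite and stable.*

*(a) $Z=\mathbb C^2$.*

*(b) $Z=(T\times\mathbb C)\cup\{(t,y):r_2(t)y=r_1(t)\}$, where $1\in T$ and $r_1,r_2\in\mathbb Q[t]$ are coprime with $r_2\ne0$.*

*(c) $Z=(T\times\mathbb C)\cup F$, where $F$ is a finite stable set of points whose first coordinates are distinct and lie outside $T\cup\{1\}$.*

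*Each such set is realized by connected $\mathcal L$-cospectral graphs with the same degree sequence, having two distinct degrees.*

*Proof.* We first prove necessity. If the orders of $G$ and $H$ differ, then $Z$ is empty, which is of type (c). Suppose both have order $n$. Since $J$ has rank one,
$$\Phi_G-\Phi_H=\sum_ix^i\big(a_i(t)+yb_i(t)\big),\qquad a_i,b_i\in\mathbb Z[t].$$
If all $a_i,b_i$ vanish, we are in case (a). Otherwise their common zeros form a finite stable set $T$, and each line $t=\theta\notin T$ contains at most one point of $Z$.

The all-ones vector lies in the kernel of $D-A$, so
$$\Phi_G(x,1,y)-\Phi_H(x,1,y)=\frac{x+ny}{x}\big(\Phi_G(x,1,0)-\Phi_H(x,1,0)\big).\tag{3.1}$$
Hence $Z$ meets the line $t=1$ only if $1\in T$.

If some $a_ib_j-a_jb_i$ is nonzero, it vanishes at the first coordinate of every point of $Z$, and we obtain (c). Otherwise $\Phi_G-\Phi_H=h(x,t)(r_2y-r_1)$ with $h\in\mathbb Q[x,t]$ and coprime $r_1,r_2\in\mathbb Q[t]$. If $r_2=0$, we obtain (c) with $F=\emptyset$. If $r_2\neq0$, then (3.1) forces $h(x,1)=0$, because $n/x$ is not constant. This gives (b).

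For sufficiency we use Corollary 2.1. In case (a), take $r_0=r_1=r_2=0$. In case (b), take the triple $(0,g_Tr_1,g_Tr_2)$. In case (c), let $T_1$ be the set of first coordinates of $F$, and let $r$ be the Lagrange polynomial through $F$ (with $r=0$ if $F$ is empty). Stability of $F$ gives $r\in\mathbb Q[t]$. Take the triple $(g_Tg_{T_1},\,g_Tr,\,g_T)$. □

## 4. Degree Sequences

Suppose that $(\theta,0)\in Z(G,H)$ for $s$ values of $\theta$. The polynomial $\operatorname{tr}(tD-A)^i$ has degree at most $i$, and its coefficient of $t^i$ is $\sum_v\deg(v)^i$. So the two degree sequences have equal power sums for all exponents $i<s$. In this section we show that they can nevertheless differ.

We first find two graphs with different degrees for which the resolvents agree in a suitable sense at the required values of $t$. We then use double covers to correct their determinants without changing this agreement.

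For rational functions whose denominators are coprime to $f$, we write $u\equiv u'\pmod f$ if $f$ divides the numerator of $u-u'$. In all our congruences, $f$ has a leading form $xt^k$. The leading forms of all denominators are products of forms $\ell_a$ with $a>0$, so coprimality is automatic.

**Definition 4.1.** A *piece* is a graph $X$ with a positive integer $c(v)$, the *slack*, at each vertex. The *total degree* of $v$ is $d(v)=\deg v+c(v)$. Put
$$P_X=\operatorname{diag}(\ell_{d(v)})-A(X),\qquad\varphi_X=\det P_X.$$
The *completion* $\widehat X$ is obtained by adding a clique $w_1,\dots,w_{\max c}$ and joining each $v$ to $w_1,\dots,w_{c(v)}$.

Let $\chi_i$ be the indicator vector of $\{v:c(v)\ge i\}$. Two pieces are *compatible modulo $f$* if, for all $i,j$, their sets $\{v:c(v)\geq i\}$ have equal sizes and their functions $\chi_i^TP_X^{-1}\chi_j$ are congruent modulo $f$.

Disjoint unions of compatible pairs are compatible. A double cover of a piece inherits its slack. By Lemma 1.2, two double covers of one piece are compatible modulo every $f$ and have the same total degrees. The quotient of their polynomials $\varphi$ is the quotient of the two signed determinants $\det(\operatorname{diag}(\ell_{d(v)})-A_\sigma)$.

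**Lemma 4.1.** *If $X,X'$ are compatible and $\varphi_X\equiv\varphi_{X'}\pmod f$, then $f$ divides $\Phi_{\widehat X}-\Phi_{\widehat{X'}}$.*

*Proof.* For the graph $\widehat X$ we have
$$\Phi_{\widehat X}=\det\begin{pmatrix}xI+tD-A&-y\mathbf 1\\\mathbf 1^T&1\end{pmatrix}.$$
Eliminate the block $P_X$ by Lemma 1.1. Since $\chi_1$ is the all-ones vector, the entries of the Schur complement are polynomials in $x,t,y$ and the quantities in the definition of compatibility. □

**Lemma 4.2.** *For every nonzero $f\in\mathbb Q[x,t]$ there are two double covers $X,X'$ of one piece with $\varphi_X-\varphi_{X'}=fW$, where the leading coefficient of $W$ in $x$ is a nonzero constant.*

*Proof.* Take $m\ge\deg f+2$, and put $P=P(4,5,\dots,m+3;1)$ and $q=\det P$. By Lemma 1.4(i), there are integers $c_{ij}$ and $K\ne0$ with $\sum_{i<j}c_{ij}(\operatorname{adj}P)_{ij}=Kf$.

Take a vertex $o$ of slack $1$. For each $i<j$, take $|c_{ij}|$ paths on $m$ vertices and join $o$ to their $i$-th and $j$-th vertices. Choose the slacks so that the $i$-th vertex of each path has total degree $i+3$. Give the edge from $o$ to the $j$-th vertex the sign $\operatorname{sgn}c_{ij}$ in one signing and the opposite sign in the other. All other edges are positive.

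By Lemma 1.1, the signed determinants differ by $-4Kq^{r-1}f$, where $r=\sum|c_{ij}|$. □

From now on, fix $f=xg(t)$, where $g\in\mathbb Q[t]$ is monic and even of degree $k\ge2$. Let $\mathcal U$ be the multiplicative group generated by the polynomials in $\mathbb Q[x,t]$ whose leading forms are products of forms $\ell_a$ with rational $a>0$. For rational $\lambda>0$, put
$$S_\lambda u=\lambda^{\deg u}u(x/\lambda,t).$$
Thus $S_\lambda\ell_a=\ell_{\lambda a}$.

**Definition 4.2.** An element $u\in\mathcal U$ is *negligible* if, for every sufficiently divisible positive integer $N$, some positive power of $S_Nu$ is congruent modulo $f$ to $\varphi_X/\varphi_{X'}$, for two double covers $X,X'$ of one piece.

Taking disjoint unions shows that the negligible elements form a subgroup $\mathcal N$. It is invariant under every $S_\lambda$, and $\mathcal U/\mathcal N$ is torsion-free. Since $f(x/N,t)=f/N$, the quotient of two congruent polynomials of equal degree in $\mathcal U$ is negligible.

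Write $[u]$ for the class of $u$ in the vector space $\mathcal Q=(\mathcal U/\mathcal N)\otimes\mathbb Q$. Then $[u]=0$ if and only if $u$ is negligible. The space $\mathcal Q$ is a module over the ring $\Lambda$ of formal rational combinations of the $S_\lambda$. This is a Laurent polynomial ring in the $S_p$ with $p$ prime, and hence an integral domain.

Put $E_{a,b}(\kappa)=1-\kappa/(\ell_a\ell_b)$.

**Lemma 4.3.** *Let $\Delta=\operatorname{diag}(d_u)$ and $B$ be rational matrices. Suppose that $B$ has zero diagonal, that $\sum_v|B_{uv}|<d_u$ for all $u$, and that $m_uB_{uv}=m_vB_{vu}$ for some positive rationals $m_u$. Then*
$$\det(xI+t\Delta-B)\Big/\Big(\prod_u\ell_{d_u}\prod_{u<v}E_{d_u,d_v}(B_{uv}B_{vu})\Big)\tag{4.1}$$
*is negligible.*

*Proof.* Scale the $m_u$ so that the symmetric weights $w_{uv}=|B_{uv}|/m_v$ are at most $1$, and let $h$ be a common denominator of these weights. For sufficiently divisible $N$, take sets $V_u$ of size $Nm_u$. Label their vertices by tuples $(\omega_e,\varepsilon_e)_e$, with $\omega_e\in\mathbb Z_h$ and $\varepsilon_e=\pm1$ for each pair $e$, using all tuples equally often in each $V_u$.

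For $e=\{u,v\}$, join $p\in V_u$ to $p'\in V_v$ if the least nonnegative residue of $\omega_e(p)+\omega_e(p')$ is less than $hw_{uv}$. Then $p$ has $N|B_{uv}|$ neighbours in $V_v$. We may therefore choose positive slacks that give total degree $Nd_u$ on $V_u$. Give the edge $pp'$ the sign $\operatorname{sgn}B_{uv}$ in the first signing and $\varepsilon_e(p)\varepsilon_e(p')$ in the second.

Let $F_{u,e}$ be the space of functions of $\omega_e$ on $V_u$ with mean zero. The constants, the functions $\varepsilon_e$, and the spaces $F_{u,e}$ and $\varepsilon_eF_{u,e}$ are mutually orthogonal.

The first signed adjacency matrix acts as $NB$ on the constants, as some operator $C_e$ on each $F_{u,e}\oplus F_{v,e}$, and as zero on the orthogonal complement of these spaces.

The second acts as $N\begin{pmatrix}0&|B_{uv}|\\|B_{vu}|&0\end{pmatrix}$ on the two functions $\varepsilon_e$ on $V_u$ and $V_v$. It acts as a copy of $\pm C_e$ on $\varepsilon_eF_{u,e}\oplus\varepsilon_eF_{v,e}$, and as zero on the orthogonal complement of these spaces.

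Since $C_e$ interchanges the two summands, its sign does not affect the determinant. So the quotient of the two signed determinants is the image of (4.1) under $S_N$. □

Let $\kappa_1,\kappa_2>0$ be rational with $\kappa_1+\kappa_2<ab$. Apply Lemma 4.3 with $\Delta=\operatorname{diag}(a,b,b)$ to the star with $B_{0i}=\kappa_i/\beta$ and $B_{i0}=\beta$, where $(\kappa_1+\kappa_2)/a<\beta<b$. It shows that $[E_{a,b}(\kappa)]$ is additive in $\kappa$. Hence there are elements $\langle a,b\rangle=\langle b,a\rangle\in\mathcal Q$ such that
$$[E_{a,b}(\kappa)]=\kappa\langle a,b\rangle\quad(0\le\kappa<ab),\qquad S_\lambda\langle a,b\rangle=\lambda^2\langle\lambda a,\lambda b\rangle.$$
Under the hypotheses of Lemma 4.3 we thus have
$$[\det(xI+t\Delta-B)]=\sum_u[\ell_{d_u}]+\sum_{u<v}B_{uv}B_{vu}\langle d_u,d_v\rangle.\tag{4.2}$$

The next lemma is the source of the different degrees. It combines Lemma 1.3 with the standard construction of a bordered diagonal matrix from interlacing eigenvalues.

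**Lemma 4.4.** *There are $n$, a rational $\mu>0$ and $e\in\mathbb Q^n$, depending only on $k$, with the following property. For every rational $\beta>0$ and every $F\in\mathbb Q[x,t]$ with leading form $xt^k$, there are rational symmetric $n\times n$ matrices $B,\Delta,\Delta'$ such that:*

*(i) $Be=0$ and $\|B\|\le2\beta$;*

*(ii) the eigenvalues of $\Delta$ and $\Delta'$ are rationals greater than $\frac12$, and some eigenvalue of $\Delta$ is not an eigenvalue of $\Delta'$;*

*(iii) each of $\Delta,\Delta'$ has a rational orthogonal eigenbasis whose vectors sum to $e$ and have squared lengths at least $\mu$;*

*(iv) the matrices $M=xI+t\Delta-B$ and $M'=xI+t\Delta'-B$ satisfy $\det M\equiv\det M'$ and $e^TM^{-1}e\equiv e^TM'^{-1}e\pmod F$.*

*Proof.* Put $m=2^{k+2}-1$ and $\delta_j=j+\frac12$ for $1\le j\le m$. Let $I_1,I_2$ be the classes in Lemma 1.3. For rational $\tau\ne1$ close to $1$, put
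$$\{d_i\}=\tau I_1\cup I_2,\qquad\{d_i'\}=I_1\cup\tau I_2.$$
These sets are different, but they have equal products and equal power sums up to exponent $k+1$. Hence
$$\prod\ell_{d_i}-\prod\ell_{d_i'}=xt^{k+2}h,$$
where $h$ is a form of degree $m-k-2$ that tends to $0$ as $\tau\to1$.

The $\delta_j$ strictly interlace the $d_i$, so
$$\frac{\prod\ell_{d_i}}{\prod\ell_{\delta_j}}=\ell_s-t^2\sum_j\frac{v_j}{\ell_{\delta_j}},\qquad s=\sum d_i-\sum\delta_j,\quad v_j>0.$$
The same holds for the $d_i'$, with the same $s$ and with numbers $v_j'$. The $v_j$ have positive limits as $\tau\to1$, and
$$\sum_j(v_j'-v_j)\prod_{i\ne j}\ell_{\delta_i}=xt^kh.$$

Put $P=P(\delta_1,\dots,\delta_m;\beta)$, $q=\det P$ and $V=\operatorname{diag}(v_j)$. By Lemma 1.4(i), there is a rational symmetric $V'$ with
$$\operatorname{tr}\big((V'-V)\operatorname{adj}P\big)=Fh,$$
and its diagonal entries are the $v_j'$. For $\tau$ close enough to $1$ it is positive definite.

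By rational diagonalization and the four-square theorem, $V=\sum_{\nu=1}^{4m}\sigma_\nu\sigma_\nu^T$ with $\sigma_\nu\in\mathbb Q^m$. Let $\sigma$ be the column formed by the $\sigma_\nu$, let $\delta=\operatorname{diag}(\delta_j)$, and let $A_m$ be the adjacency matrix of the path on $m$ vertices. Put
$$\Delta=\begin{pmatrix}s&\sigma^T&0\\\sigma&I_{4m}\otimes\delta&0\\0&0&\delta\end{pmatrix},\qquad B=0\oplus(I_{4m}\otimes\beta A_m)\oplus0,\qquad e=\begin{pmatrix}1\\0\\\mathbf 1_m\end{pmatrix}.$$
Define $\Delta'$ from $V'$ in the same way. Then (i) holds.

With $S=\ell_s-t^2\operatorname{tr}(VP^{-1})$, Lemma 1.1 and block inversion give
$$\det M=q^{4m}S\prod_j\ell_{\delta_j},\qquad e^TM^{-1}e=\frac1S+\sum_j\frac1{\ell_{\delta_j}}.$$
The corresponding function $S'$ satisfies $S-S'=t^2Fh/q$, which proves (iv).

If $B$ is replaced by $0$, then $S$ becomes $\prod\ell_{d_i}/\prod\ell_{\delta_j}$. So the eigenvalues of $\Delta$ are the $d_i$ and the $\delta_j$, and likewise for $\Delta'$. This proves (ii).

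The partial fraction coefficients of $e^T(xI+t\Delta)^{-1}e$ are the squared lengths of the projections of $e$ onto the eigenspaces. They equal $1$ for the $\delta_j$, and they have positive limits for the $d_i$ as $\tau\to1$. For $\tau$ near $1$ they therefore exceed a rational $\mu_0>0$ that depends only on $k$.

In each eigenspace choose a real orthonormal basis whose vectors all have the same inner product with $e$. Approximate it by a rational orthogonal basis, using the Gram–Schmidt process. The projections of $e$ onto the resulting lines satisfy (iii) with $\mu=\mu_0/(2n)$. The same argument applies to $\Delta'$. □

**Lemma 4.5.** *The classes $[\ell_a]$, and the classes $[\varphi_X]$ of all pieces, are torsion elements of the $\Lambda$-module $\mathcal Q$.*

*Proof.* The torsion elements form a submodule. By (4.2), it suffices to treat $\langle a,b\rangle$ and $[\ell_1]$.

*Step 1: the classes $\langle a,b\rangle$.* Put $m=k+2$. Take distinct positive rationals $a_1,\dots,a_m$ and a positive rational $b$. Let $P=P(a_1,\dots,a_m;\beta)$ with $\beta>0$ small, and put $q=\det P$. By Lemma 1.4(i), there is a symmetric $C$ with $\operatorname{tr}(C\operatorname{adj}P)=f$. Evaluating the leading forms at $x=-a_jt$ gives
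$$C_{jj}=-a_j\Big/\prod_{i\ne j}(a_i-a_j).$$

Choose a small positive definite rational $V$ and a small rational $\epsilon>0$ such that $V'=V+\epsilon C$ is also positive definite. Write $V=\sum_{\nu=1}^{4m}\sigma_\nu\sigma_\nu^T$. Border $4m$ copies of $P$ by the vectors $-\sigma_\nu$ and the diagonal entry $\ell_b$. The resulting matrix satisfies the hypotheses of Lemma 4.3, and its determinant is $q^{4m}(\ell_b-\operatorname{tr}(VP^{-1}))$.

The same construction with $V'$ gives a congruent determinant. Comparing the two instances of (4.2), we obtain
$$\sum_j\frac{a_j\langle a_j,b\rangle}{\prod_{i\ne j}(a_i-a_j)}=0.$$
Thus all divided differences of order $k+1$ of the function $a\mapsto a\langle a,b\rangle$ vanish. By symmetry and interpolation, $ab\langle a,b\rangle$ is a polynomial of degree at most $k$ in each variable, with coefficients in $\mathcal Q$.

It follows that $S_\lambda\langle a,b\rangle=\lambda^2\langle\lambda a,\lambda b\rangle$ is a polynomial in $\lambda$ of degree at most $2k$. Hence $\langle a,b\rangle$ is annihilated by the nonzero element
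$$\sum_{j=0}^{2k+1}(-1)^j\binom{2k+1}{j}S_{j+1}.$$

*Step 2: the class $[\ell_1]$.* Apply Lemma 4.4 with $F=f$. In the basis $(b_u)$ from (iii), we have $\Delta=\operatorname{diag}(d_u)$ and $B_{uv}=b_u^TBb_v/|b_u|^2$. Thus
$$|b_u|^2B_{uv}=|b_v|^2B_{vu},\qquad |B_{uv}|\le2\beta|e|/\sqrt\mu.$$
For small $\beta$, Lemma 4.3 therefore applies to $\Delta\oplus\Delta$ and $\begin{pmatrix}0&B\\B&0\end{pmatrix}$. The determinant in that lemma is then $(-1)^n\det M(x,t)\det M(-x,-t)$.

Since $f(-x,-t)=-f(x,t)$, this is congruent to the determinant obtained in the same way from $\Delta'$. By (4.2) and Step 1,
$$\Big(\sum_uS_{d_u}-\sum_uS_{d_u'}\Big)[\ell_1]$$
is a torsion element. The coefficient is nonzero by Lemma 4.4(ii), so $[\ell_1]$ is a torsion element as well. □

**Lemma 4.6.** *There are pieces $Y,Y'$ of the same order and the same constant slack which are compatible modulo $f$ and have different multisets of total degrees.*

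*Proof.* Put $\rho=2\beta/\mu$ and $c=\rho(|e|^2+1)$, with $\beta$ so small that $c<\frac12$. Apply Lemma 4.4 with $F=(x-c)g(t+1)$, and put
$$\mathbf A=\Delta-cI+B+\rho ee^T.$$
Let $(b_u)$ be the basis from (iii), with $m_u=|b_u|^2$. In this basis $\mathbf A_{uv}=b_u^T\mathbf Ab_v/m_u$, and $b_u^Te=m_u$.

All these entries are nonnegative, since $d_u>c$ and
$$b_u^TBb_v+\rho m_um_v\ge\sqrt{m_um_v}\,(-2\beta+\rho\mu)=0.$$
Also $m_u\mathbf A_{uv}=m_v\mathbf A_{vu}$. The identity $\mathbf Ae=\Delta e-\rho e$ shows that row $u$ sums to $d_u-\rho$.

Choose $N$ so that $N\mathbf A$, $N\rho$ and all $Nd_u$ are integral. Then choose $K$ large and sufficiently divisible. There is a graph $Y$ with cells of sizes $Km_u$ in which every vertex of cell $u$ has $N\mathbf A_{uv}$ neighbours in cell $v$: use regular graphs inside the cells and biregular graphs between them. Give every vertex slack $N\rho$, so that cell $u$ has total degree $Nd_u$. Construct $Y'$ from $\Delta'$, using common values of $N$ and $K$ for both pieces.

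Both pieces have order $K|e|^2$, and their multisets of total degrees differ by Lemma 4.4(ii). Restricting to functions constant on the cells gives
$$\mathbf 1^TP_Y^{-1}\mathbf 1=\frac KN\,\gamma(x/N,t),\qquad\gamma=e^T(xI+t\Delta-\mathbf A)^{-1}e=\frac{\gamma_0}{1-\rho\gamma_0},$$
where $\gamma_0=e^TM(x+c,t-1)^{-1}e$. Since $F(x+c,t-1)=f$, Lemma 4.4(iv) shows that this function is congruent modulo $f$ to its counterpart for $Y'$. The slack is constant, so this proves compatibility. □

**Theorem 4.1.** *For every finite stable set $T\subset\mathbb C$ there are $\mathcal L$-cospectral graphs $G,H$ of diameter two, with different degree sequences, such that $Z(G,H)=T\times\mathbb C$.*

*Proof.* Take $g=(-1)^{|T|}t^2g_T(t)g_T(-t)$, and let $Y,Y'$ be as in Lemma 4.6.

*Correcting the determinants.* Let $Y[K]$ be obtained by replacing every vertex of $Y$ by $K$ independent twins and multiplying the slack by $K$. Then $\mathbf 1^TP_{Y[K]}^{-1}\mathbf 1$ is $\mathbf 1^TP_Y^{-1}\mathbf 1$ evaluated at $(x/K,t)$. So $Y[K]$ and $Y'[K]$ are compatible. Put
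$$z=\prod_{v\in Y}\ell_{d(v)}\Big/\prod_{v\in Y'}\ell_{d(v)},\qquad u=\frac{\varphi_Y}{\varphi_{Y'}\,z}.$$
Separating the functions that are constant on the twin classes gives
$$\varphi_{Y[K]}/\varphi_{Y'[K]}=S_Ku\cdot(S_Kz)^K.$$

Let $\nu\mapsto\nu^*$ be the automorphism of $\Lambda$ that sends $S_\lambda$ to $\lambda S_\lambda$. By Lemma 4.5, and because $\Lambda$ is a domain, there is a nonzero $\nu=\sum\nu_KS_K$ with
$$\nu[u]=0,\qquad\nu^*[z]=0.$$
Multiplying $\nu$ by a suitable integer and a suitable $S_\lambda$, we may assume that the $\nu_K$ are integers and the indices $K$ are positive integers. Then
$$u_1=\prod_K(S_Ku)^{\nu_K}\quad\text{and}\quad z_1=\prod_K(S_Kz)^{K\nu_K}$$
are negligible.

For each $K$ take $|\nu_K|$ copies of the pair $(Y[NK],Y'[NK])$, with its members interchanged if $\nu_K<0$. The two disjoint unions are compatible, and the quotient of their polynomials $\varphi$ is $S_Nu_1\cdot(S_Nz_1)^N$.

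For sufficiently divisible $N$, some power $r\ge1$ of this quotient is congruent to $\varphi_{X_0}/\varphi_{X_0'}$, where $X_0,X_0'$ are double covers of one piece. Take $r$ copies of each union, and add $X_0'$ to the first side and $X_0$ to the second. We obtain compatible pieces $X,X'$ with $\varphi_X\equiv\varphi_{X'}\pmod f$.

Their total degrees still differ, since the following product in the domain $\Lambda$ is nonzero:
$$\sum_{v\in X}S_{d(v)}-\sum_{v\in X'}S_{d(v)}=rN\,S_N\,\nu^*\Big(\sum_{v\in Y}S_{d(v)}-\sum_{v\in Y'}S_{d(v)}\Big).$$

*Removing unwanted values of $t$.* Let $X_1,X_1'$ be given by Lemma 4.2 for the polynomial $xg_T$, which divides $f$. Let $G$ be the completion of the disjoint union of $X$ and $j\ge2$ copies of $X_1$. Define $H$ likewise from $X'$ and $X_1'$.

Both graphs have diameter two, since $w_1$ is adjacent to all other vertices. Corresponding vertices $w_i$ have equal degrees, and the degree of any other vertex is its total degree. Hence the degree sequences differ. By Lemma 4.1, $xg_T$ divides $\Phi_G-\Phi_H$. So the graphs are $\mathcal L$-cospectral and $T\times\mathbb C\subseteq Z(G,H)$.

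The functions that are supported on the $j$ copies and sum to zero across them form an invariant subspace, on which $J$ vanishes. Therefore
$$\Phi_G=\varphi_{X_1}^{\,j-1}\Psi,\qquad\Phi_H=\varphi_{X_1'}^{\,j-1}\Psi',$$
where $\Psi,\Psi'$ are monic in $x$ of a degree $n_0$ that does not depend on $j$.

If $\theta\notin T$, then $\varphi_{X_1}(x,\theta)\ne\varphi_{X_1'}(x,\theta)$ by Lemma 4.2. Some number thus has different multiplicities as a root of these two monic polynomials. Equality of $\Phi_G(x,\theta,y)$ and $\Phi_H(x,\theta,y)$ for any value of $y$ would force $j-1\le n_0$. Taking $j=n_0+2$ completes the proof. □

**Corollary 4.1.** *There are connected graphs with different degree sequences that are simultaneously cospectral for the adjacency, Laplacian, signless Laplacian, normalized Laplacian, Seidel, distance, distance Laplacian and distance signless Laplacian matrices.*

*Proof.* Take $T=\{-1,0,1\}$ in Theorem 4.1. For a graph of order $n$ and diameter two, the three distance matrices are
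$$2J-2I-A,\qquad 2nI-(D-A+2J),\qquad(2n-4)I-D-A+2J.$$
The Seidel matrix is $J-I-2A$. So each listed matrix other than $\mathcal L$ arises from some $tD-A+yJ$ with $t\in T$ by scaling and adding a multiple of $I$. □

## 5. Concluding Remarks

The Johnson–Newman theorem has no analogue in the direction of $D$: cospectrality for any finite number of values of $t$ does not imply it for any value outside their conjugates. Our graphs are very large, and we have made no attempt to find the smallest ones.

Two questions remain open. Theorem 4.1 treats only sets of the form $T\times\mathbb C$, and we do not know exactly which of the other sets in Theorem 3.1 can occur with different degree sequences. It would also be interesting to know which cospectrality sets occur for pairs of trees.
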